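# The Exact Power of Low-dimensional Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an arbitrary classifier can resist adversarial perturbations confined to a $k$-dimensional subspace of the attacker's choice. The data are standard Gaussian in $\mathbb R^d$, and the classifier is only assumed measurable. Let $k=d^{\alpha}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, and let the $L_2$ budget be $r\sqrt{d/k}$. We prove that every balanced binary classifier has a subspace that fools a fraction
$$2\Phi\big(r\sqrt{\lceil 1/\alpha\rceil}\big)-1-o(1)$$
of one of its classes, and that this value is attained. For a uniformly random subspace the exact value is $2\Phi(r)-1$. In the worst case, choosing the subspace is thus worth exactly a factor $\lceil \log d/\log k\rceil$ in dimension. We also find the exact fooling rate when the class to be attacked is prescribed, which has a phase transition at $k\asymp\sqrt d$. The main tool is a smoothing theorem for differential operators of arbitrary order, with the optimal power of the dimension.

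## 1 Introduction

Black-box attacks often succeed while searching only a small subspace of the feature space (Guo et al., 2019), and a single well-chosen direction can fool a network on many inputs (Moosavi-Dezfooli et al., 2017; Khrulkov and Oseledets, 2018). Dohmatob, Guo and Goibert (2022) formalized these *low-dimensional adversarial perturbations* (LDAPs). They bounded the fooling rate of a subspace in terms of the margin of the classifier and the alignment of the subspace with its gradients.

Those bounds linearize the classifier, so they leave two basic questions open. Could a sufficiently nonlinear classifier escape LDAPs? And how much does an attacker gain by choosing the subspace instead of drawing it at random? We answer both for Gaussian data, with exact constants.

### 1.1 Main contributions

**– The exact worst-case fooling rate.** For $k=d^\alpha$ we find the limiting minimax fooling rate over all measurable classifiers and all $k$-dimensional subspaces (Theorem 1, Corollary 2). It is a staircase in $\alpha$, with jumps at $1/2,1/3,\dots$. The optimum is attained by polynomial classifiers of degree $\lceil1/\alpha\rceil$.

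**– A prescribed class.** If the attacker must move points into a given class, dimension of order $\sqrt d$ is necessary and sufficient, and balls are asymptotically optimal (Theorem 3).

**– Smoothing by shifts.** For every homogeneous constant-coefficient differential operator, we construct a distribution of short shifts that nearly annihilates it (Proposition 5). This replaces linearization.

### 1.2 Literature overview

The scale $\sqrt{d/k}$ was identified by Fawzi, Moosavi-Dezfooli and Frossard (2016), for random subspaces and boundaries whose curvature times the margin is $O(k/d)$. Dohmatob et al. (2022) allow general subspaces, assuming Lipschitz or nearly constant gradients. They also treat compact decision-regions carrying the uniform measure. For unrestricted perturbations, isoperimetry gives bounds for every classifier (Fawzi, Fawzi and Fawzi, 2018; Mahloujifar et al., 2019; Dohmatob, 2019). Klartag and Regev (2011) and Grupel (2018) study how random subspaces sample arbitrary sets. None of these works determines the worst-case fooling rate of a proper subspace.

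Our proofs borrow several ideas.

- Proposition 4 modifies Neeman's (2014) proof of multidimensional noise stability, and uses the margin from randomized smoothing (Cohen et al., 2019).
- Proposition 5 matches cumulants in the manner of Cornish and Fisher (1938). It uses contraction bounds like those of Mingo and Speicher (2012) and Deng, Nahmod and Yue (2022), and iterated Poincaré inequalities as in Adamczak and Wolff (2015).
- Proposition 7 uses a decomposition of Gaussian polynomials in the spirit of De and Servedio (2014) and Herry, Malicet and Poly (2024). It passes from noise stability to isoperimetry as in Ledoux (1994).

## 2 Preliminaries

**Notations.** The standard Gaussian measure is $\gamma$, and $X,Z,G,G'$ are independent standard Gaussian vectors. In one dimension its distribution function is $\Phi$ and its density is $\varphi$. The unit ball of a subspace $V$ is $B_V$, and $\Pi_V$ is the projection onto $V$.

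For a tensor $T$, $\|T\|$ is the Hilbert–Schmidt norm and $T[S]$ is its contraction with a tensor $S$ of no greater order. For a set $I$ of index positions, the *$I$-flattening* is the matrix with rows indexed by $I$ and columns by $I^c$. Its operator norm is $\|T\|_I$. We put $\|T\|_*=\max\|T\|_I$ over nonempty proper $I$. A tensor $S$ of order $m$ defines the operator $S(\partial)u=\langle S,D^mu\rangle$.

Let $H_j$ be the Hermite tensors and $\widehat F_j=\mathbb E[F(X)H_j(X)]$. Then
$$\mathbb EF(X)^2=\sum_j\|\widehat F_j\|^2/j!, \tag{1}$$
and $\widehat F_j=\mathbb E D^jF(X)$ for $F\in C_b^\infty$, the smooth functions with all derivatives bounded.

### 2.1 Classifiers and fooling rates

A binary classifier is a Borel set $C\subseteq\mathbb R^d$, its negative decision-region. The positive region is $C'=\mathbb R^d\setminus C$. Following Dohmatob et al. (2022), put $C_V^\varepsilon=C+\varepsilon B_V$. Such sets, and the related events below, are analytic and hence universally measurable.

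The *robust masses* of the two classes are
$$\mathrm{Rob}_+(V)=\mathbb P(X\notin C_V^\varepsilon),\qquad \mathrm{Rob}_-(V)=\mathbb P(X\notin (C')_V^\varepsilon).$$
Their *fooling rates* are $\mathrm{FR}_+=1-\mathrm{Rob}_+/\gamma(C')$ and $\mathrm{FR}_-=1-\mathrm{Rob}_-/\gamma(C)$. The subspace is common to all inputs, while the perturbation within it may depend on the input.

### 2.2 The asymptotic regime

Throughout,
$$d\to\infty,\qquad k\to\infty,\qquad k=o(d),\qquad \varepsilon\sqrt{k/d}\to r\in(0,\infty).$$
Infima and suprema over $V$ range over subspaces of dimension at most $k$, and $\mathbb E_V$ averages over a uniformly random $k$-dimensional subspace.

**Definition.** A pair $(b_+,b_-)\in(0,1)^2$ is *achievable* if, along some infinite sequence of dimensions, there are classifiers with $\liminf_d\inf_V\mathrm{Rob}_\pm(V)\ge b_\pm$.

## 3 Summary of main results

**High-level overview.** The following heuristic predicts the answer. A generic degree-$p$ polynomial of unit variance has a gradient of norm $\sqrt p$. A $k$-dimensional subspace captures a fraction $\sqrt{k/d}$ of that norm, so the attacker can change the output by $r\sqrt p$. The defender therefore prefers low degree.

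However, one well-chosen shift of length $\varepsilon$ changes the output on all inputs by about $\varepsilon^pd^{-(p-1)/2}\asymp\sqrt{d/k^p}$. This rules out the degrees with $k^p\ll d$, and the defender should take the smallest remaining degree.

The difficulty is to show that no other classifier does better. For a long shift $v$, the laws of $X$ and $X+v$ are nearly singular. Approximating the classifier by polynomials on the data therefore says nothing about its behavior under attack.

### 3.1 Attacks on either decision-region

**Theorem 1.** *Let $p\ge2$ be an integer.*

**(A)** *If $k^{p-1}\le d^{1-c}$ for some fixed $c>0$, then every achievable pair satisfies*
$$\Phi^{-1}(b_+)+\Phi^{-1}(b_-)\le-2r\sqrt p. \tag{2}$$

**(B)** *If $k^p/d\to\infty$, then for every $z\in\mathbb R$ there are classifiers $C=\{f\le0\}$, with $f$ a polynomial of degree $p$ and $\gamma(C)=\Phi(z)$, such that*
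$$\liminf_d\inf_V\mathrm{Rob}_\pm(V)\ge\Phi(\mp z-r\sqrt p).$$
*Thus every pair satisfying (2) is achievable.*

**(C)** *If $\inf_V$ is replaced by $\mathbb E_V$, both conclusions hold with $p=1$, with no further condition on $k$.*

Taking $b_+=b_-$ and $z=0$ gives the following.

**Corollary 2 (The staircase).** *Let $k=d^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha\notin\mathbb N$. Then*
$$\inf_{\gamma(C)=1/2}\ \max_\pm\ \sup_V\ \mathrm{FR}_\pm(V)\longrightarrow2\Phi\big(r\sqrt{\lceil1/\alpha\rceil}\big)-1,$$
$$\inf_{\gamma(C)=1/2}\ \max_\pm\ \mathbb E_V\,\mathrm{FR}_\pm(V)\longrightarrow2\Phi(r)-1.$$

**Some consequences.** At equal budget, a chosen subspace of dimension $k$ has the same worst-case fooling rate as a random subspace of dimension $\lceil1/\alpha\rceil k$. If $k=d^{o(1)}$, part (A) applies for every $p$, so the first limit equals $1$ for every $r>0$.

### 3.2 Attacks on a prescribed decision-region

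**Theorem 3.** *Fix $z\in\mathbb R$. Suppose $k/\sqrt d\to\kappa\in(0,\infty]$, and put $\bar r=\min(r,\kappa)$. Then*
$$\inf_{\gamma(C)=\Phi(z)}\ \sup_V\ \gamma(C_V^\varepsilon)\longrightarrow\Phi\Big(z+\sqrt2\Big(\bar r-\frac{\bar r^2}{2\kappa}\Big)\Big).$$
*If $k=o(\sqrt d)$, the limit is $\Phi(z)$, even with an unlimited budget. Centered balls attain these limits.*

In particular, below dimension $\sqrt d$ the maximum over the two classes in Corollary 2 cannot be dropped. Theorem 3 is proved in Appendix F.

## 4 Results for random subspaces

For $0<\gamma(C)<1$, define the *smoothed margin*
$$M_\sigma(x)=\sigma\,\Phi^{-1}\big(\mathbb P(x+\sigma Z\in C')\big).$$
It is $1$-Lipschitz (Salman et al., 2019), and it changes sign when the classes are exchanged. It plays the role of the margin $f/\|\nabla f\|$ without any regularity assumption.

**Proposition 4.** *Fix $\eta\in(0,1)$, and let $W$ be a uniformly random $k$-dimensional subspace. If $M_\sigma(x)\le(1-\eta)\sigma\sqrt k$, then*
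$$\mathbb P_W\big(x\in C_W^{(1+\eta)\sigma\sqrt d}\big)=1-o(1),$$
*uniformly in $C$, $\sigma$ and $x$.*

The proof is in Appendix A.

## 5 Results for chosen subspaces

### 5.1 Shifts that remove low-degree structure

**Proposition 5.** *Fix $m\ge1$ and $c>0$, and let $d$ be large. For every $S\in(\mathbb R^d)^{\otimes m}$ with $\|S\|\le1$ and every $R>0$, there is a smooth probability density $\mu$, supported in the ball of radius $R$, with*
$$\|S(\partial)\mu\|_{L^1}\le d^{(m-1)/2+c}R^{-m}.$$

An isotropic Gaussian of typical radius $R$ gives only $d^{m/2}R^{-m}$. The gain of $\sqrt d$ is what produces the staircase. The exponent is optimal, as one sees by integrating against $\langle S,x^{\otimes m}\rangle$ for a random symmetric $S$. The proof is in Appendix B.

**Definition.** A sequence $F=F_d\in L^2(\gamma)$ is *$p$-free* if, for all fixed $1\le i<p$ and $j\ge i$,
$$\sup\big\{\|\widehat F_j[S]\|:\ S\in(\mathbb R^d)^{\otimes i},\ \|S\|\le1\big\}\to0.$$

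Write $g_\mu(x)=\int g(x+w)\,d\mu(w)$.

**Lemma 6.** *Suppose $k^{p-1}\le d^{1-c}$ and $R\asymp\sqrt{d/k}$. For every uniformly bounded sequence of measurable functions $g$, there are probability measures $\mu$ on the ball of radius $R$ such that $g_\mu$ is $p$-free.*

The proof is in Appendix C.

### 5.2 Isoperimetry without low-degree structure

**Proposition 7.** *Let $F$ be a $p$-free sequence of uniformly bounded $1$-Lipschitz functions. Suppose $s<t$ and*
$$\liminf\mathbb P(F(X)\le s)\ge b_->0,\qquad\liminf\mathbb P(F(X)\ge t)\ge b_+>0.$$
*Then $\Phi^{-1}(b_+)+\Phi^{-1}(b_-)\le-\sqrt p\,(t-s)$.*

For $p=1$ freeness is vacuous, and this is the Gaussian isoperimetric inequality. The proof is in Appendix D.

### 5.3 The lower bound on the fooling rate

*Proof of Theorem 1(A).* Fix $0<\eta<r_0<r_1<r$. Put
$$\sigma=r_1/\sqrt k,\qquad R=\tfrac12(r-r_1)\sqrt{d/k}.$$
Let $g$ be $M_\sigma$ clipped to $[-r_0,r_0]$. Take $\mu$ from Lemma 6 and set $F=g_\mu$. This function is bounded, $1$-Lipschitz and $p$-free.

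Draw $n=\lfloor\sqrt k\rfloor$ independent shifts $w_1,\dots,w_n$ from $\mu$, and an independent uniformly random subspace $W$ of dimension $k-n$. Set
$$V=\operatorname{span}(w_1,\dots,w_n)+W.$$

Suppose $F(x)<r_0-\eta$. Then $\mu\{w:g(x+w)<r_0\}\ge\eta/(2r_0)$. With probability $1-o(1)$, some $i$ therefore satisfies $M_\sigma(x+w_i)<r_0$. We have $\sigma\sqrt{k-n}\to r_1>r_0$, and $(\varepsilon-R)/(\sigma\sqrt d)$ has a limit greater than $1$. Proposition 4, applied at the first such point $x+w_i$, shows that $x\in C_V^\varepsilon$ with probability $1-o(1)$, uniformly in $x$.

Averaging over $V$, and then exchanging the classes, gives
$$\inf_V\mathrm{Rob}_\pm(V)\le\mathbb P(\pm F(X)\ge r_0-\eta)+o(1).$$
By Proposition 7, $\Phi^{-1}(b_+)+\Phi^{-1}(b_-)\le-2\sqrt p(r_0-\eta)$. Let $\eta\to0$ and $r_0\to r$. ∎

The same argument with $F=g$, $V=W$ of dimension $k$, and $p=1$ proves the inequality in part (C).

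### 5.4 A matching upper bound

For part (C), take $C=\{x_1\le z\}$ and use $\varepsilon\|\Pi_Ve_1\|\to r$ in probability.

For part (B) with $p=2$, threshold $f(x)=(\|x\|^2-d)/\sqrt{2d}$ at its $\Phi(z)$-quantile. The variable $f(X)$ is asymptotically standard Gaussian. For every $V$ of dimension $k$,
$$\sup_{v\in\varepsilon B_V}|f(X+v)-f(X)|\le\frac{2\varepsilon\|\Pi_VX\|+\varepsilon^2}{\sqrt{2d}}.$$
The law of the right side does not depend on $V$, and it converges to $r\sqrt2$ when $k\gg\sqrt d$. This proves the claim. The case $p\ge3$ is in Appendix E.

## 6 Concluding remarks

On Gaussian data, LDAPs require no smoothness of the classifier. An asymptotically optimal subspace consists of $o(k)$ universal directions, which remove low-degree structure, together with random directions, which exploit the small margins that remain.

The results are asymptotic and concern the existence of perturbations, not the cost of finding them. When $1/\alpha$ is an integer, Theorem 1 only places the value between the two adjacent steps. The shape of these transitions and the extension to non-Gaussian data remain open.

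# Appendix

## A Proof of Proposition 4: Random subspaces

**Lemma 8.** *Let $\rho,\tilde\rho$ be correlation matrices with $|\rho_{ij}|\le\tilde\rho_{ij}$. Let $(X_i)$ be centered jointly Gaussian vectors with covariance $\rho\otimes\mathrm{Id}$, and let $\zeta\sim N(0,\tilde\rho)$. For every open set $K$,*
$$\mathbb P(X_i\in K\ \forall i)\le\mathbb P\big(\max_i\zeta_i\le\Phi^{-1}(\gamma(K))\big).$$

*Proof.* Mix both matrices with a small multiple of the identity. By the portmanteau theorem, it suffices to treat this positive definite case. Put $J(x)=\mathbb P(\zeta_i\le\Phi^{-1}(x_i)\ \forall i)$ and $\varphi_i=\varphi(\Phi^{-1}(x_i))$. We use two results of Neeman (2014).

- By his equations (12)–(13), there are symmetric weights $w_{ij}\ge0$ such that $\partial_{ij}J=w_{ij}/(\varphi_i\varphi_j)$ for $i\ne j$, and $\partial_{ii}J=-\sum_{j\ne i}\tilde\rho_{ij}w_{ij}/\varphi_i^2$.
- By his Proposition 2.1, if the entrywise product of $\rho$ and the Hessian of $J$ is negative semidefinite, then $\mathbb EJ((f_i(X_i))_i)\le J((\mathbb Ef_i)_i)$ for all measurable $f_i$ with values in $[0,1]$.

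At the vector $(\varphi_iy_i)_i$, the quadratic form of that entrywise product equals
$$\sum_{i<j}w_{ij}\big(2\rho_{ij}y_iy_j-\tilde\rho_{ij}(y_i^2+y_j^2)\big)\le0.$$
Take $f_i=1_K$. ∎

*Proof of Proposition 4.* Let $W$ be the range of a standard Gaussian $d\times k$ matrix $\mathbf G$. Choose an open set $K\supseteq(C'-x)/\sigma$ with $\Phi^{-1}(\gamma(K))\le(1-\eta/2)\sqrt k$. For unit vectors $s\in\mathbb R^k$ define
$$X_s=\mathbf Gs,\qquad\zeta_s=(\xi+s^\top\Gamma s)/\sqrt2,$$
where $\xi$ and the entries of the $k\times k$ matrix $\Gamma$ are independent standard Gaussians. Then
$$\mathbb E\zeta_s\zeta_t=\tfrac12(1+\langle s,t\rangle^2)\ge|\langle s,t\rangle|.$$
The semicircle law gives $\max_ss^\top\Gamma s\ge(1-o(1))\sqrt{2k}$ with probability $1-o(1)$. Applying Lemma 8 to finite sets increasing to a dense subset of the sphere yields
$$\mathbb P(\mathbf Gs\in K\ \forall s)\le\mathbb P\big(\max_s\zeta_s\le(1-\eta/2)\sqrt k\big)\to0.$$
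So with probability $1-o(1)$, some unit $s$ has $x+\sigma\mathbf Gs\in C$. Since $k=o(d)$, we also have $\|\mathbf G\|_{op}\le(1+\eta)\sqrt d$ with probability $1-o(1)$. ∎

## B Proof of Proposition 5: Smoothing by shifts

Call a seminorm $N$ *normalized* if $\mathbb EN(G)\le1$. By Jensen's inequality, its restrictions to subspaces are normalized and $N(x)\le\sqrt{\pi/2}\,\|x\|$. By Gaussian concentration, $\|N(G)\|_{L^q}\le C_q$.

We use two standard inequalities. The first holds for a centered smooth function $\Psi$ of polynomial growth with values in a seminormed space (Pisier, 1986):
$$\|\Psi(G)\|_{L^q}\le\tfrac\pi2\|D\Psi(G)G'\|_{L^q}. \tag{3}$$
The second holds for $n_1\times n_2$ matrices $A_\beta$ (Tropp, 2015, Theorem 4.1.1):
$$\mathbb E\Big\|\sum_\beta G_\beta A_\beta\Big\|_{op}\le\sqrt{2\log(n_1+n_2)}\,\max\Big(\Big\|\sum A_\beta A_\beta^\top\Big\|_{op},\Big\|\sum A_\beta^\top A_\beta\Big\|_{op}\Big)^{1/2}. \tag{4}$$

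### B.1 Contractions along graphs

Place tensors at the vertices of a multigraph without loops, and contract one pair of indices along each edge. Label each remaining free index as an input or an output.

**Lemma 9.** *Suppose the vertices can be ordered so that each has an incoming index (an input, or an edge to an earlier vertex) and an outgoing index (an output, or an edge to a later vertex). Then the resulting operator has norm at most the product of the norms $\|\cdot\|_*$ of the tensors.*

*Such an order exists if the graph is connected, each vertex has exactly one free index, and both labels occur.*

*Proof.* In the given order, the operator is a composition of proper flattenings, each tensored with an identity.

For the second claim, list first the input vertices, by decreasing distance from the set of output vertices. Then list the output vertices, by increasing distance from the set of input vertices. Every input vertex has a later neighbor, and every output vertex has an earlier one. ∎

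### B.2 An approximate flow of higher order

The operator $e^{P(\partial)}$ does not preserve positivity when $P$ has order greater than two. The next lemma shows that it can still be imitated by probability measures when all flattenings of $P$ are controlled.

**Lemma 10.** *Fix $a\ge2$ and $c,A>0$. Let $n=O(d)$, with $d$ large. There are random vectors $Y_P\in\mathbb R^n$, indexed by the tensors $P$ of order $a$ with $\|P\|_*<d^c$, with the following properties.*

1. *For every normalized $N$, $\mathbb P(N(Y_P)>d^{3c})\le d^{-A}$.*
2. *For $u\in C_b^\infty$, the function $P\mapsto\mathbb Eu(Y_P)$ is smooth, and its derivative in any direction $P'$ satisfies*
$$\big|\partial_{P'}\mathbb Eu(Y_P)-\mathbb E(P'(\partial)u)(Y_P)\big|\le d^{-A}\|P'\|\sup|u|.$$

*Proof.* Symmetrizing a tensor preserves its operator and does not increase its norms, so we assume $P,P'$ symmetric. Fix a large integer $L>a$. Constants may depend on $L$ but not on $d$.

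*Step 1: prescribing cumulants.* For symmetric tensors $\mathbf T=(T_2,\dots,T_L)$, where $T_j$ has order $j$, put $\|\mathbf T\|_*=\max_j\|T_j\|_*$. Define the map
$$T(x)=x+\sum_{j=2}^LT_j[H_{j-1}(x)].$$
The vector $T(G)$ is centered. By the diagram formula for Wick products (Janson, 1997), its $j$th cumulant tensor is a finite sum of contractions along connected loopless multigraphs on $j$ vertices. Each vertex carries $\mathrm{Id}$ or some $T_i$, and has one free index.

A vertex carrying $\mathrm{Id}$ is a leaf. Hence the only diagram without $\mathbf T$ is a single edge, and the diagrams linear in $\mathbf T$ are $j!$ stars centered at $T_j$. For $2\le j\le L$, the $j$th cumulant divided by $j!$ is therefore
$$\tfrac12\mathrm{Id}\cdot1_{j=2}+T_j+\Xi_j(\mathbf T),$$
where $\Xi$ is a polynomial with no constant or linear term. By Lemma 9, its derivative has norm at most $C\|\mathbf T\|_*$ when $\|\mathbf T\|_*\le1$.

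The inverse function theorem now gives a radius $r_L>0$, independent of $n$, and a smooth map $P\mapsto\mathbf T(P)$ on $\{\|P\|_*<r_L\}$, such that $\mathbf T+\Xi(\mathbf T)$ equals $P$ in order $a$ and zero in the other orders. It satisfies $\|\mathbf T\|_*\le1$ and $\|\partial_{P'}\mathbf T\|_*\le2\|P'\|_*$. Write $T_P$ for the corresponding map.

Cumulants up to order $L$ determine moments up to order $L$. So every polynomial $\pi$ of degree at most $L$ satisfies
$$\mathbb E\pi(T_P(G))=(e^{\Delta/2+P(\partial)}\pi)(0).$$
Consequently the functional
$$\mathcal E(v)=\mathbb E\langle\nabla v(T_P(G)),\partial_{P'}T_P(G)\rangle-\mathbb E(P'(\partial)v)(T_P(G))$$
vanishes on these polynomials.

*Step 2: the Jacobian.* The matrix $DT_P(G)-\mathrm{Id}$ is a linear combination of the symmetric matrices $K_j=T_j[H_{j-2}(G)]$. For a fixed integer $q$, the matrix $\mathbb EK_j^{2q}$ is a sum of boundedly many loopless diagrams. Lemma 9 applies to each, with the vertices ordered as in the matrix product. Taking traces gives $\mathbb E\|K_j\|_{op}^{2q}\le C_qn$. Since $q$ is arbitrary, for every fixed $q$,
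$$\big\|\,\|DT_P(G)\|_{op}\big\|_{L^q}\le d^{o(1)}. \tag{5}$$

*Step 3: general test functions.* Let $v\in C_b^\infty$. Working down from degree $L$, choose a polynomial $\pi$ of degree at most $L$ so that $w=v-\pi$ satisfies $\mathbb ED^jw(T_P(G))=0$ for all $j\le L$. By (3), (5) and Hölder's inequality,
$$\|D^jw(T_P(G))\|_{L^q}\le d^{o(1)}\|D^{j+1}w(T_P(G))\|_{L^{2q}}\qquad(j\le L).$$
Iterate up to $D^{L+1}w=D^{L+1}v$. Since $\|\cdot\|_*\le\|\cdot\|\le\sqrt n\,\|\cdot\|_*$, we also have $\|\partial_{P'}T_P(G)\|_{L^2}\le C\sqrt n\,\|P'\|$. Therefore
$$|\mathcal E(v)|=|\mathcal E(w)|\le d^{1/2+o(1)}\|P'\|\sup_x\|D^{L+1}v(x)\|.$$

Take $v=\mathbb Eu(\cdot+d^cZ)$. By (1), $\|D^{L+1}v\|\le Cd^{-c(L+1)}\sup|u|$. For $L$ large enough, $\tilde Y_P=T_P(G)+d^cZ$ thus has property 2 on $\{\|P\|_*<r_L\}$.

Set $Y_P=d^c\tilde Y_{d^{-ac}P}$. As $a\ge2$, this is defined for $\|P\|_*<d^c$, and property 2 is preserved by the rescaling.

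Finally, for a fixed matrix $K$, Jensen's inequality gives $\|N(KG')\|_{L^q}\le\|K\|_{op}\|N(G')\|_{L^q}$. With (3) and (5), this shows $\|N(Y_P)\|_{L^q}\le C_qd^{2c}$. Markov's inequality with $q$ large proves property 1. ∎

### B.3 Only the one-index flattenings matter

Let $Q\in\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_m}$. We regard $Q(\partial)$ as an operator on $\mathbb R^n=\bigoplus_i\mathbb R^{n_i}$ that differentiates once in each block.

**Lemma 11.** *Fix $m\ge2$ and $c>0$, and let $d$ be large. Suppose $n_i\le d$ and $\|Q\|_{\{i\}}\le1$ for all $i$. For every normalized $N$, there is a bounded random vector $Y$ with $N(Y)\le d^c$ almost surely and*
$$|\mathbb E(Q(\partial)u)(Y)|\le\sup|u|\qquad(u\in C_b^\infty). \tag{6}$$

Inequality (6) says that $Q(\partial)$ applied to the law of $Y$ is a signed measure of total variation at most $1$. It therefore also holds for any $u$ that is smooth near the support of $Y$, with the supremum taken over that support.

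*Proof.* We use induction on $m$. Note that $\|Q\|^2\le d$. Put $A=3m$.

*Step 1: a weaker goal.* It suffices to find $Y$ with
$$\mathbb P\big(N(Y)>d^{O(c)}\big)=O(d^{-A}),\qquad|\mathbb E(Q(\partial)u)(Y)|\le O(1)\sup|u|. \tag{7}$$
To see this, first replace $N$ by its average with $\|\cdot\|/\sqrt n$, so that its balls are bounded. Let $U$ be an independent vector whose coordinates are i.i.d. smooth bumps supported in $[-n^{-1/2},n^{-1/2}]$. Then $N(U)=O(1)$, and $\bar u=\mathbb Eu(\cdot+U)$ satisfies $|Q(\partial)\bar u|\le O(d^{m+1})\sup|u|$.

Conditioning $Y$ on $N(Y)\le d^{O(c)}$ and adding $U$ therefore preserves the second bound in (7). A constant dilation reduces its constant to $1$, and we rename $c$.

If (7) holds for boundedly many tensors, it holds for their sum: add independent copies of the corresponding vectors. We may therefore split $Q$ into pieces.

*Step 2: splitting the tensor.* List the subsets $I\subset[m]$ with $2\le|I|\le m-2$ by nondecreasing size. There are none if $m\le3$. Start with $Q'=Q$ and $\tau=1$. We maintain $\|Q'\|^2\le d$, and $\|Q'\|_J\le\tau$ for all *treated* sets $J$. Initially these are the singletons.

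For the next set $I$, take a singular value decomposition of the $I$-flattening, and separate its large part:
$$Q'=\sum_\beta s_\beta\,U_\beta\otimes W_\beta,\qquad Q_I=\sum_{s_\beta>\tau}s_\beta\,U_\beta\otimes W_\beta.$$
The second sum has at most $d$ terms. We claim that $\|Q_I\|_J\le\tau$ for every treated $J$.

If $J\subset I$ or $J\cap I=\emptyset$, then $Q_I$ is obtained from $Q'$ by an orthogonal projection acting on indices outside $J$, and the claim follows.

Otherwise $I\setminus J$ and $J\setminus I$ are nonempty and smaller than $I$, hence treated. View $U_\beta$ as a matrix with rows $I\cap J$ and columns $I\setminus J$. View $W_\beta$ as a matrix with rows $J\setminus I$ and columns $(I\cup J)^c$. The operator Cauchy–Schwarz inequality gives
$$\|Q_I\|_J\le\Big\|\sum_{s_\beta>\tau}s_\beta U_\beta^\top U_\beta\Big\|_{op}^{1/2}\Big\|\sum_{s_\beta>\tau}s_\beta W_\beta W_\beta^\top\Big\|_{op}^{1/2}\le\frac{\|Q'\|_{I\setminus J}\,\|Q'\|_{J\setminus I}}{\tau}\le\tau.$$
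The middle step uses $s_\beta\le s_\beta^2/\tau$. It also uses that $\sum s_\beta^2U_\beta^\top U_\beta$ and $\sum s_\beta^2W_\beta W_\beta^\top$ are the Gram matrices of those two flattenings of $Q'$. This proves the claim.

Replace $Q'$ by $Q'-Q_I$, double $\tau$, and declare $I$ treated. Sets of size $m-1$ are complements of singletons, so at the end
$$Q=Q^\circ+\sum_IQ_I,\qquad\|Q^\circ\|_*=O(1).$$

*Step 3: the piece $Q^\circ$.* Take $Y=Y_{tQ^\circ}$ from Lemma 10, with $t$ uniform on $[0,1]$. Integrating property 2 over $t$ gives
$$\mathbb E(Q^\circ(\partial)u)(Y)=\mathbb Eu(Y_{Q^\circ})-\mathbb Eu(Y_0)+O(d^{1/2-A})\sup|u|.$$
Together with property 1, this proves (7) for $Q^\circ$. It also settles the cases $m\le3$.

*Step 4: a piece $Q_I$.* We merge the indices in $I$ into one. With the notation from the stage at which $I$ was treated, and sums over $s_\beta>\tau$, define
$$P[y]=\sum_\beta y_\beta s_\beta U_\beta,\qquad Q^\flat=\sum_\beta e_\beta\otimes W_\beta.$$
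All nonempty proper subsets of $I$ had been treated. So (4), applied to each flattening, gives $\mathbb E\|P[G]\|_*=O(\sqrt{\log d})$.

The tensor $Q^\flat$ has order between $3$ and $m-1$, and its one-index flattenings have norm at most $1$. For the new index this holds because the $W_\beta$ are orthonormal. For the others it follows from $s_\beta>\tau$ and $\|Q'\|_{\{i\}}\le\tau$.

Write points of $\mathbb R^n$ as pairs, according to the blocks in $I$ and in $I^c$. Apply the induction hypothesis to $Q^\flat$ with exponent $c/2$ and the normalized seminorm
$$(y,x)\mapsto\frac{\|P[y]\|_*}{C\sqrt{\log d}}+\frac{N(0,x)}2.$$
We obtain a bounded random pair $(\mathbf y,\mathbf x)$ that satisfies (6) for $Q^\flat$, with $\|P[\mathbf y]\|_*\le d^c/2$ and $N(0,\mathbf x)\le d^c$. Using independent randomness in Lemma 10, set
$$Y=(Y_{P[\mathbf y]},\ \mathbf x+Z).$$
This vector satisfies the first bound in (7).

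For the second, let $v(y,x)=\mathbb Eu(Y_{P[y]},x+Z)$. This function is smooth near the support of $(\mathbf y,\mathbf x)$ and bounded by $\sup|u|$. Gaussian integration by parts gives
$$|\mathbb E_Z(W_\beta(\partial)u)(\cdot,x+Z)|\le\sup|u|.$$
Apply property 2 to this function, in the direction $P'=s_\beta U_\beta$, and sum over $\beta$. Since $\sum s_\beta\le d$,
$$Q^\flat(\partial)v(y,x)=\mathbb E(Q_I(\partial)u)(Y_{P[y]},x+Z)+O(d^{1-A})\sup|u|.$$
The expectation of the left side at $(\mathbf y,\mathbf x)$ is at most $\sup|u|$ in absolute value. This proves (7) for $Q_I$. ∎

### B.4 Proof of Proposition 5

For $m=1$, take the product of a bump of width comparable to $R$ along $S$ and a small bump in the orthogonal directions.

For $m\ge2$, let $\Sigma_i$ be the Gram matrix of the $\{i\}$-flattening of $\sqrt d\,S$, so that $\operatorname{tr}\Sigma_i\le d$. Put
$$K_i=(\mathrm{Id}+\Sigma_i)^{1/2},\qquad Q=\Big(\bigotimes_iK_i^{-1}\Big)\sqrt d\,S,\qquad\Lambda(y_1,\dots,y_m)=\sum_iK_iy_i.$$
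Then $\|Q\|_{\{i\}}\le1$ and $Q(\partial)(u\circ\Lambda)=\sqrt d\,(S(\partial)u)\circ\Lambda$. The seminorm $\|\Lambda y\|/\sqrt{2md}$ is normalized. Lemma 11, with exponent $c'$, gives $Y$ such that
$$\|\Lambda Y\|\le\sqrt{2m}\,d^{1/2+c'},\qquad|\mathbb E(S(\partial)u)(\Lambda Y)|\le d^{-1/2}\sup|u|.$$
Rescale $\Lambda Y$ to radius $R/2$, and convolve its law with a smooth bump of radius $R/2$. The resulting density satisfies $\|S(\partial)\mu\|_{L^1}\le C_md^{(m-1)/2+mc'}R^{-m}$. Take $c'=c/(2m)$. ∎

## C Proof of Lemma 6: All low-order operators at once

On $\mathcal T=\bigoplus_{i=1}^{p-1}(\mathbb R^d)^{\otimes i}$, define
$$\mathcal A_F(S_1,\dots,S_{p-1})=\big(\widehat F_j[S_i]/\sqrt{j!}\big)_{1\le i<p,\ j\ge i}.$$
This operator depends linearly on $F$. By (1), its Hilbert–Schmidt norm is at most $\sqrt p\,\|F\|_{L^2}$. For $F\in C_b^\infty$, (1) also gives
$$\|\mathcal A_FS\|^2\le\sum_i\|S_i(\partial)F\|_{L^2}^2.$$
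It suffices to find $\mu$ with $\|\mathcal A_{g_\mu}\|_{op}\to0$.

Let $n=\lceil\log d\rceil$. For $i<p$ we have $d^{(i-1)/2}R^{-i}\asymp\sqrt{k^i/d}\le d^{-c/2}$. By Proposition 5, every tensor $S_i$ of order $i$ and norm at most $1$ has a density $\mu_{S_i}$, supported in the ball of radius $R/(pn^2)$, with $\|S_i(\partial)\mu_{S_i}\|_{L^1}\le d^{-c/4}$.

Start with $\mu_0=\delta_0$ and $\mathcal S_0=\{0\}$. For $\ell=0,\dots,n-1$, write $\mathcal A_\ell=\mathcal A_{g_{\mu_\ell}}$ and do the following.

- Let $\mathcal U_\ell$ be spanned by the top $n$ right singular vectors of $\mathcal A_\ell$ restricted to $\mathcal S_\ell^\perp$.
- Put $\mathcal S_{\ell+1}=\mathcal S_\ell\oplus\mathcal U_\ell$.
- Obtain $\mu_{\ell+1}$ by convolving $\mu_\ell$ with $\mu_{S_i}$, for every component $S_i$ of each of these $n$ vectors.

All $\mu_\ell$ are supported in the ball of radius $R$. Further convolution does not increase an $L^1$ norm, so $\mathcal A_\ell$ has norm $O(nd^{-c/4})$ on $\mathcal S_\ell$. By the Hilbert–Schmidt bound, it has norm $O(n^{-1/2})$ on $\mathcal S_{\ell+1}^\perp$. Thus, for every unit $S$,
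$$\|\mathcal A_\ell S\|\le O(\|\Pi_{\mathcal U_\ell}S\|)+o(1).$$
The spaces $\mathcal U_\ell$ are mutually orthogonal, so $\frac1n\sum_\ell\|\Pi_{\mathcal U_\ell}S\|\le n^{-1/2}$. The mixture $\mu=\frac1n\sum_{\ell<n}\mu_\ell$ therefore has the required property. ∎

## D Proof of Proposition 7: Isoperimetry

Take all limits in $d$ along a fixed nonprincipal ultrafilter. Let $\mathcal H_j$ be the Hilbert space of bounded sequences of symmetric tensors of order $j$, modulo sequences whose norm tends to zero. Write $\|T\|_{(i)}$ for the norm of a flattening with $i$ row indices, so that $\|T\|_{(j)}=\|T\|$. Write $\odot$ for the symmetrized tensor product, and $\mathcal I(T)=\langle T,H_j(X)\rangle$.

For $j\ge1$, call $T\in\mathcal H_j$

- *free* if $\|T\|_{(i)}\to0$ for $1\le i\le\min(j,p-1)$;
- *primitive* if $j\ge p$ and $\|T\|_{(i)}\to0$ for $1\le i<j$.

Free elements form a closed subspace, which is zero for $j<p$. By assumption, $\widehat F_j$ is free for every $j\ge1$.

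*Step 1: products of primitives span a dense subspace of the free elements.* A flattening of $A\otimes B$ is a tensor product of flattenings. Hence products of free elements are free.

Let $T\ne0$ be free and orthogonal to all products of free elements of lower order. Suppose $\|T\|_{(i)}\to\lambda>0$ for some $0<i<j$, and let $A,B$ be top singular vectors of that flattening. Then $A=T[B]/\lambda$ in the limit, and $\|T[B]\|_{(l)}\le\|T\|_{(l)}$. So $A$ is free, and likewise $B$. But $\langle T,A\odot B\rangle=\lambda$, a contradiction. Thus $T$ is primitive, and the claim follows by induction on $j$.

*Step 2: approximation by a polynomial in primitives.* Let $P_1,\dots,P_n$ be primitive. By the product formula for Hermite polynomials,
$$\mathcal I(P_1)\,\mathcal I(P_2\odot\dots\odot P_n)-\mathcal I(P_1\odot\dots\odot P_n)$$
is a linear combination of terms in which some indices of $P_1$ are contracted with indices of the other factors.

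If any factor is only partly contracted, the term is bounded by a constant times a proper flattening norm of that factor, and tends to zero. The same holds if $P_1$ is contracted with two or more whole factors. In the remaining terms, $P_1$ is contracted with exactly one whole factor, which leaves a scalar times a shorter product.

By induction, $\mathcal I(P_1\odot\dots\odot P_n)$ is a fixed polynomial in the $\mathcal I(P_i)$, up to an error tending to zero in $L^2$.

Since $F$ is $1$-Lipschitz, its Hermite weight above degree $j$ is at most $1/j$. Hence for every $\delta>0$ there are a polynomial $\Psi$ and primitives $P_1,\dots,P_n$, of orders $j_l\ge p$, with
$$\lim\|F-\Psi(\mathcal I(P_1),\dots,\mathcal I(P_n))\|_{L^2}\le\delta. \tag{8}$$
By Gram–Schmidt within each order, we may assume the $\mathcal I(P_l)$ are orthonormal in the limit.

*Step 3: noise stability.* Let $X'=\rho X+\sqrt{1-\rho^2}Z$ with $0<\rho<1$. The nontrivial self-contractions of a primitive $P$ have norm at most $\|P\|_*\|P\|\to0$.

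The theorems of Nualart and Peccati (2005) and Peccati and Tudor (2005) state that a vector of chaos variables of fixed orders, with vanishing self-contractions and convergent covariances, converges to a Gaussian vector. So the values of the $\mathcal I(P_l)$ at $X$ and at $X'$ converge jointly to standard Gaussian vectors $\xi,\xi'$. The pairs $(\xi_l,\xi_l')$ are independent, with correlations $\rho^{j_l}\le\rho^p$.

By the Hermite expansion of $1_A$, the probability $\mathbb P(\xi\in A,\xi'\in A)$ can only increase when all these correlations are raised to $\rho^p$. It is then maximized, for given $\gamma(A)=\Phi(z)$, by a half-space (Borell, 1985). Evaluating the half-space gives
$$\mathbb P(\xi\in A,\ \xi'\notin A)\ge\frac1{2\pi}\int_0^{\arccos\rho^p}e^{-z^2/(1+\cos\theta)}\,d\theta=:B_\rho(z).$$

Let $(\zeta,\zeta')$ have the limiting law of $(F(X),F(X'))$, and put $h(y)=\mathbb P(\zeta\le y)$. Apply the last bound to $A=\{\Psi\le y\}$ and let $\delta\to0$ in (8). At every continuity point $y$ of $h$,
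$$\mathbb P(\zeta\le y<\zeta')\ge B_\rho(\Phi^{-1}(h(y))). \tag{9}$$

*Step 4: the Lipschitz bound.* Integrating along the arc $\cos\theta\,X+\sin\theta\,Z$ gives, for Lipschitz $g$,
$$\mathbb E|g(X)-g(X')|\le\sqrt{2/\pi}\,\arccos(\rho)\,\mathbb E\|\nabla g(X)\|.$$
Apply this to $F$ clipped to $[y_1,y_2]$, pass to the limit, and use (9):
$$2\int_{y_1}^{y_2}B_\rho(\Phi^{-1}(h(y)))\,dy\le\sqrt{2/\pi}\,\arccos(\rho)\,\mathbb P(y_1\le\zeta\le y_2).$$
As $\rho\to1$, we have $\arccos(\rho^p)/\arccos\rho\to\sqrt p$. Fatou's lemma gives
$$\sqrt p\int_{y_1}^{y_2}\varphi(\Phi^{-1}(h(y)))\,dy\le\mathbb P(y_1\le\zeta\le y_2).$$

On $[s,t)$ we have $b_-\le h\le1-b_+$. There the nondecreasing function $\Phi^{-1}\circ h$ has derivative at least $\sqrt p$ almost everywhere. Hence $\Phi^{-1}(1-b_+)-\Phi^{-1}(b_-)\ge\sqrt p\,(t-s)$. ∎

## E Proof of Theorem 1(B): Degree $p\ge3$

Split the coordinates into blocks $x_1,\dots,x_p$ of size $n=\lfloor d/p\rfloor$, ignoring the remainder. Let $T$ have independent standard Gaussian entries, and set
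$$f(x)=n^{-p/2}\,T(x_1,\dots,x_p).$$

Given $T$ and $X_2,\dots,X_p$, the variable $f(X)$ is centered Gaussian. Its variance is distributed as a product of $p$ independent copies of $\chi_n^2/n$. So the law of $f(X)$ given $T$ converges to $N(0,1)$, in probability over $T$.

Expand $f(x+v)-f(x)=\sum_{I\ne\emptyset}f_I(x,v)$, where $f_I$ uses $v$ in the blocks $I$ and $x$ in the others. We use the standard net bound: a standard Gaussian tensor of fixed order, on spaces of dimension at most $s$, has expected maximum $O(\sqrt s)$ over unit vectors.

*The top term.* Uniformly over $\|v\|\le\varepsilon$, the term $I=[p]$ is
$$O_{\mathbb P}(\varepsilon^pn^{-p/2}\sqrt n)=O_{\mathbb P}\big(\sqrt{d/k^p}\big)=o_{\mathbb P}(1).$$

*The intermediate terms.* Fix $V$. Its projection on each block has dimension at most $k$. For $2\le|I|=j<p$,
$$\mathbb E_{T,X}\sup_{v\in\varepsilon B_V}|f_I(X,v)|=O(\varepsilon^jn^{-j/2}\sqrt k)=O(k^{-1/2}).$$

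*The linear terms.* Their sum has supremum $\varepsilon\|\Pi_V\nabla f(x)\|$. For fixed $x$, the gradient is a centered Gaussian vector. Its covariance is at most
$$n^{-1}\ell^{p-1}(\mathrm{Id}+p\,\Pi_x),$$
where $\ell=\max_i\|x_i\|^2/n$ and $\Pi_x$ projects onto the span of the $p$ blocks of $x$. Therefore $\|\Pi_V\nabla f(x)\|$ has mean at most $\sqrt{\ell^{p-1}(k+p^2)/n}$ and variance $O(\ell^{p-1}/n)$. At $x=X$ we have $\ell\to1$ in every $L^q$. Also $\varepsilon\sqrt{k/n}\to r\sqrt p$.

*All subspaces at once.* Define
$$\Psi_V(T)=\mathbb E_X\Big(\sup_{v\in\varepsilon B_V}\Big|\sum_{0<|I|<p}f_I(X,v)\Big|-r\sqrt p\Big)_+.$$
The preceding bounds show that $\sup_V\mathbb E_T\Psi_V\to0$.

Contracting a fixed tensor with independent Gaussian blocks preserves its expected squared norm. So $\Psi_V$ is Lipschitz in $T$ with constant
$$O(\varepsilon^{p-1}n^{-p/2})=O\big((dk^{p-1})^{-1/2}\big).$$
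For fixed $\eta>0$, Gaussian concentration gives $\mathbb P(\Psi_V>\eta)\le\exp(-c_\eta dk^{p-1})$.

On the event $\|T\|\le d^p$, the function $\Psi_V$ is $d^{O(1)}$-Lipschitz in $\Pi_V$. The Grassmannian has a net of any fixed inverse-polynomial mesh with $\exp(O(dk\log d))$ points. Since $k^{p-2}\gg\log d$, a union bound gives $\sup_V\Psi_V(T)\to0$ in probability.

We may thus fix tensors $T$ for which $f(X)$ converges in law to $N(0,1)$ and, for every $\eta>0$,
$$\sup_V\mathbb P_X\Big(\sup_{v\in\varepsilon B_V}|f(X+v)-f(X)|>r\sqrt p+\eta\Big)\to0.$$
Thresholding $f$ at its $\Phi(z)$-quantile, which tends to $z$, proves the claim. ∎

## F Proof of Theorem 3: A prescribed decision-region

*Upper bound.* Let $C$ be the centered ball of measure $\Phi(z)$. Its squared radius is $d+(z+o(1))\sqrt{2d}$. A perturbation in $\varepsilon B_V$ can lower $\|x\|^2$ by at most
$$\|\Pi_Vx\|^2-(\|\Pi_Vx\|-\varepsilon)_+^2.$$
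At $x=X$, this quantity divided by $\sqrt{2d}$ converges in probability to $\sqrt2(\bar r-\bar r^2/(2\kappa))$. If $k=o(\sqrt d)$, it converges to zero for any budget. Its law is the same for all $V$ of dimension $k$, so the upper bounds follow.

*Lower bound.* The case $k=o(\sqrt d)$ is trivial, since $C\subseteq C_V^\varepsilon$. Otherwise fix $r_1/2<r_0<r_1<\bar r$, and put
$$\sigma=r_1/\sqrt k,\qquad\theta=r_1^2/(2\kappa)<r_0.$$
Fix $\eta>0$ with $\theta+2\eta<r_0$. By the definition of $M_\sigma$,
$$\mathbb E\,\Phi\big(-M_\sigma(\sqrt{1-\sigma^2}X)/\sigma\big)=\gamma(C)=\Phi(z).$$
Since $\sigma\to0$, this gives $\mathbb P(M_\sigma(\sqrt{1-\sigma^2}X)\le\eta)\ge\Phi(z)-o(1)$. Also $\|X-\sqrt{1-\sigma^2}X\|\to\theta$ in probability. With $g$ equal to $M_\sigma$ clipped to $[-r_0,r_0]$, the Lipschitz property yields
$$\mathbb P(g(X)\le\theta+2\eta)\ge\Phi(z)-o(1). \tag{10}$$

Let $\delta=\min(k,\varepsilon)^{-1/2}$ and start with $F=g$. While some $\|v\|\le1$ satisfies $\mathbb E(F(X)-F(X+v))_+>\delta$, replace $F$ by $\min(F,F(\cdot+v))$. Each step lowers $\mathbb EF$ by more than $\delta$, so there are at most $2r_0/\delta$ steps.

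The final $F\le g$ is bounded and $1$-Lipschitz. It is a minimum of translates of $g$ by vectors of norm $o(\varepsilon)$, all lying in a subspace $E$ of dimension $o(k)$.

We check that $F$ is $2$-free. For $\|v\|\le1$, a change of variables and the Cauchy–Schwarz inequality give
$$\mathbb E(F(X+v)-F(X))_+=\mathbb E\big[(F(X)-F(X-v))_+\,e^{\langle X,v\rangle-\|v\|^2/2}\big]=O(\sqrt\delta).$$
Hence $\|F(\cdot+v)-F\|_{L^2}\to0$ uniformly in such $v$. By (1), the function $t\mapsto\widehat{F(\cdot+tv)}_j$ has vanishing oscillation on $[0,1]$ and a bounded second derivative. Its derivative at zero, which is $\widehat F_{j+1}[v]$, therefore tends to zero uniformly in $v$.

Now apply Proposition 7 with $p=2$, using (10), along any subsequence on which $\mathbb P(F(X)\ge r_0)$ has a positive limit. This gives
$$\liminf\mathbb P(F(X)<r_0)\ge\Phi\big(z+\sqrt2(r_0-\theta-2\eta)\big).$$

If $F(x)<r_0$, some $w\in E$ of norm $o(\varepsilon)$ has $M_\sigma(x+w)<r_0$. Let $W$ be uniformly random of dimension $k-\dim E$. By Proposition 4, $x\in C_{E+W}^\varepsilon$ with probability $1-o(1)$, uniformly in $x$. Average over $W$, and then let $\eta\to0$ and $r_0,r_1\to\bar r$. ∎
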